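# Models Can Fit Rollouts Without Learning the Rule: The Exact Limit of Indirect Supervision for Bipermutive Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Gray (2026) hides entries of a cellular automaton's truth table, supervises a transformer on the remaining cells of a rollout, and finds that it can recover the hidden entries. We ask when this objective *forces* recovery, whatever the architecture. We take uniformly random rows whose width tends to infinity, and arbitrary models whose error on supervised cells tends to zero.

For hard (binary) unrolling and every bipermutive rule, including XOR of any radius, the answer is exact. The worst-case holdout error vanishes as the rollout lengthens if and only if all hidden entries have the same output and some entry with that output stays visible. Just under half of the table can therefore be hidden, but no two entries with opposite outputs can. If two visible entries differ only in their last bit, the limiting error is the value of an optimal transport problem.

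For Rules 150 and 30 with one hidden entry, four hard steps force six of the eight entries, and no finite number forces the other two. For Rule 30, these are the two that Gray's hard-unrolled runs never recovered. Soft unrolling gives no guarantee: for every rule of radius at most two, Gray's architecture has weights with arbitrarily small loss and 0% holdout accuracy. These results concern the objective, and do not say which solution gradient descent finds.

## 1 Introduction

When a model recovers a rule entry on which it was never supervised, the credit may belong to the training signal or to the model's own biases. Gray (2026) gives a setting in which the two can be separated. A transformer predicts several steps of a cellular automaton from its own outputs, and the loss is masked wherever a hidden input pattern occurs. The transformer often gets the hidden entry right. The proposed mechanism is constraint propagation: a wrong value at a masked cell should spoil supervised cells later. A linear solver over GF(2) supports this for Rule 150.

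That argument assumes that a wrong value is propagated by the true rule. During training it is propagated by the model, which sees the whole row and may be able to undo its own mistakes. We therefore ask how wrong an *arbitrary* model can be at masked cells while being almost always right at supervised ones.

For bipermutive rules, the answer comes from conservation of information. Under hard unrolling, the model's only memory is the binary row that it outputs. A long rollout depends on almost every input bit, so this row must have almost full entropy. If all hidden entries have output 0, every mistake adds a 1. The resulting bias costs entropy, so mistakes must be rare.

If the hidden entries include both outputs, mistakes can cancel. Our main construction makes them cancel in every statistic at once: the output is exactly a sequence of fair coin flips, although a positive fraction of its masked cells are wrong. A model can use such a row as a lossless code for the true state. It then predicts the supervised cells for any fixed number of steps while misreporting the rule.

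**Why arbitrary models.** An upper bound over all maps applies to every architecture and optimiser that reaches low loss. A matching construction shows where inductive bias becomes necessary. Together they show how far the constraint-propagation argument can be taken.

## 2 Related Work

**Cellular automata learning.** The task and the unrolling regimes are due to Gray (2026). His numerical GF(2) check is the only earlier identifiability evidence for this objective that we know. Bołt et al. (2015), Elser (2020) and Kutrib et al. (2026) infer automata from incomplete or nonconsecutive observations. They search among local rules, whereas we assume no locality. Guo and Liu (2026) find experimentally that standard world models do not reliably learn locality.

**Information hidden in outputs.** Chu et al. (2017) observed that CycleGAN meets its consistency loss by concealing information in real-valued outputs. Our soft-unrolling construction is an explicit instance of that idea. The hard-unrolling constructions need more, because a binary row has almost no spare capacity.

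**Steganography.** Changing a message while preserving its distribution is perfectly secure steganography (Cachin, 2004; Wang and Moulin, 2008). Schroeder de Witt et al. (2023) treat it as a coupling problem. Wet paper codes (Fridrich et al., 2005) permit changes only at positions unknown to the receiver. Our coupling has both constraints, and its permitted positions are set by the hidden state of an automaton.

**Tools.** The basic facts about permutive rules go back to Hedlund (1969). The independence in Lemma 3 is a form of their Bernoulli property (Shereshevsky and Afraimovich, 1992). Rowland (2006) studies Rule 30 along the diagonals that we use. The stability argument in Theorem 7 is a drift argument in the style of Foster (1953).

## 3 Setup

### 3.1 Rules and masks

A rule of radius $r\ge1$ is a map $f:\{0,1\}^n\to\{0,1\}$ with $n=2r+1$. We call $f(p)$ the *label* of the pattern $p$. The rule is *bipermutive* if flipping the first bit of a pattern always flips its label, and the same holds for the last bit. XOR is bipermutive at every radius. Rule 150 is $a\oplus b\oplus c$. Rule 30 is $a\oplus(b\lor c)$, which is not bipermutive.

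A row $x=x^0$ is drawn uniformly on a ring of $W$ cells and evolves to $x^1,x^2,\dots$. Fix a nonempty set $H$ of hidden patterns, and put $\rho=|H|/2^n$. For $t\ge1$, the site $(t,i)$ is *masked* if the window of $x^{t-1}$ centred at $i$ lies in $H$. Otherwise it is *visible*.

### 3.2 Models and worst-case holdout error

A *hard model* is any map $G:\{0,1\}^W\to\{0,1\}^W$. Its prediction for step $t$ is the iterate $G^t(x)$. With $i$ a uniform cell, define

$$\mathrm{vis}_T(G)=\sum_{t=1}^T\Pr\big[(t,i)\text{ is visible and }G^t(x)_i\ne x^t_i\big],$$

$$\mathrm{hold}(G)=\Pr\big[G(x)_i\neq x^1_i \,\big|\, (1,i)\text{ is masked}\big].$$

A wrong rounded prediction costs at least $\ln 2$ of cross-entropy, so small population loss implies small visible error.

Let $D_T$ be the supremum of $\limsup_k\mathrm{hold}(G_k)$ over all sequences of hard models with widths $W_k\to\infty$ and $\mathrm{vis}_T(G_k)\to0$. It is nonincreasing in $T$, and we write $D_\infty$ for its limit. We say that $T$ steps *force* $H$ if $D_T=0$.

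Under *soft unrolling*, the model is a map $[0,1]^W\to[0,1]^W$, iterated without rounding.

### 3.3 A transport constant

Let $f$ be bipermutive. A segment $x\in\{0,1\}^{L+2r}$ has $L$ windows, whose labels form a word $f(x)$. A word $y\in\{0,1\}^L$ is *admissible* for $x$ if it agrees with $f(x)$ at every window outside $H$.

Let $M_L$ be the largest expected Hamming distance between $y$ and $f(x)$ over couplings in which $x$ is uniform, $y$ is uniform, and $y$ is admissible for $x$. The choice $y=f(x)$ is one such coupling. Restricting a coupling gives $M_{L+L'}\le M_L+M_{L'}$, so we may define

$$C=\lim_{L\to\infty}\frac{M_L}{\rho L}=\inf_L\frac{M_L}{\rho L}.$$

## 4 Results

Appendix A contains all proofs.

### 4.1 Long rollouts reduce to a one-step constraint

**Result 1: the limiting error.** *Let $f$ be bipermutive. Then $D_T\ge C$ for every $T$. If two patterns outside $H$ differ only in their last bit, then $D_\infty=C$.*

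Under this condition, the later steps of a long rollout amount to one requirement on the first: its output must be uniformly distributed. For fixed $f$ and $T$, the models behind the lower bound have visible error $O(\log W/W)$.

For example, hide $000$ and $001$ in Rule 150. Flipping both labels gives a rule that still flips with its last bit, so its output is uniform. Hence $C=1$: at every horizon, a model can approach 100% visible accuracy with holdout accuracy approaching 0%. A search among radius-1 tables would miss this, since an isolated 1 exposes each wrong completion at step two.

### 4.2 Hidden entries must share one label

**Result 2: classification.** *Let $f$ be bipermutive. If $H$ is a proper subset of $f^{-1}(0)$ or of $f^{-1}(1)$, then $2\rho<1$ and*

$$D_T\le 0.59\,\rho^{-1}(2\rho)^{T/2}.$$

*For every other $H$, we have $D_\infty>0$.*

The largest hidden sets with $D_\infty=0$ thus have $2^{n-1}-1$ entries, while the smallest with $D_\infty>0$ have two. The two entries need not be close to each other. For Rule 150 with $000$ and $111$ hidden, $D_\infty\ge2/5$ (Remark 8).

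### 4.3 Four steps force six entries out of eight

**Result 3: single entries.** *Let $H=\{p\}$.*

1. *For Rule 150, $D_2=0$ unless $p\in\{000,111\}$.*
2. *For Rule 30, $D_4=0$ unless $p\in\{000,100\}$.*
3. *In the four exceptional cases, $0<D_T\le5\cdot2^{-T}$ for every $T$.*

Gray trains with four steps. Table 1 sets the classification beside his outcomes for each pattern. In both experiments, the two unforced entries are the two with the fewest successes.

**Table 1.** Forced entries, and successful seeds out of ten as reported by Gray (2026). A dash marks a pattern that was not run at 220 epochs.

| Hidden pattern | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| Rule 30: is $D_4=0$? | **no** | yes | yes | yes | **no** | yes | yes | yes |
| Successes (hard, 50 epochs) | **0** | 2 | 4 | 5 | **0** | 2 | 2 | 1 |
| Rule 150: is $D_4=0$? | **no** | yes | yes | yes | yes | yes | yes | **no** |
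| Successes (soft, 220 epochs) | **3** | 10 | – | 10 | 10 | – | 10 | **4** |

### 4.4 Soft unrolling gives no guarantee

Gray's model is a two-layer post-LN transformer with dimension 64, four heads and ReLU feedforward width 128. It has a scalar input embedding and learned position embeddings.

**Result 4: low loss with 0% holdout accuracy.** *Take any rule of radius at most 2, any $H$, any $W\ge5$ and any $\varepsilon>0$. This architecture has weights for which the following holds under soft unrolling, for every initial row and every step. The cross-entropy is at most $\varepsilon$ at every visible site, and the rounded prediction is wrong at every masked site.*

## 5 Discussion

### 5.1 What the loss supplies

Gray finds soft unrolling much more reliable than hard unrolling. The guarantees are ordered the other way. By Result 4, low soft loss does not imply recovery even within his architecture, so his successful runs also reflect which solution the optimiser selects. Rounding limits the model to one bit of memory per cell, and our upper bounds come from that limit.

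The number of visible entries does not decide the guarantee. For XOR on $n$ bits, a suitable $2^{n-1}+1$ visible entries give $D_\infty=0$, whereas $2^n-2$ visible entries can fail to do so.

### 5.2 Limitations

1. **Wide rows.** Results 1–3 let $W\to\infty$ before $T\to\infty$. Corollary 2 holds at finite width but is weak at $W=101$.
2. **Model size.** The hard models built with Lemma 4 are unrestricted maps. We do not claim that small transformers compute them.
3. **Optimisation.** We do not prove a causal link behind Table 1. The Rule 150 runs used soft unrolling, and unforced entries can still be learned. Entry $000$ of Rule 106 is unforced by Proposition 10, yet all of Gray's soft runs recover it.
4. **The mask.** We study what the loss enforces. A learner that reads the mask as data has additional information.

## 6 Conclusion

For bipermutive rules on wide random rows, long hard rollouts determine the hidden entries for every model exactly when those entries form a proper subset of one label class. This extends the constraint-propagation argument from one hidden XOR entry to almost half of the table, with no assumption on the architecture. For all other hidden sets, and for the soft-unrolled transformer, an explanation of recovery must involve the model or its training.

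## Appendix A. Proof of Theorems

Write $\mathrm{Ent}$ for entropy in bits and $h$ for the binary entropy function. We often use the sheared coordinates $\xi^t_i=x^t_{i-rt}$, in which

$$\xi^{t}_i=f(\xi^{t-1}_{i-2r},\dots,\xi^{t-1}_i).$$

The site holding $\xi^t_i$ is written $\langle t,i\rangle$ and lies in *column* $i$. Its value and its mask depend only on $x_{i-2rt},\dots,x_i$.

### A.1 Low visible error forces high entropy

Fix $T$ and $W\ge2rT+3$. The *box* at $j$ consists of the sites $\langle t,i\rangle$ with $1\le t\le T$ and $j\le i\le j+2$. Two initial rows *conflict* at $j$ if some site of this box is visible for both and has different true values for the two.

A word of length $2rT$ is *ambiguous* if there are two rows that carry it on $[j-2rT,j-1]$, differ at $j$, and do not conflict at $j$. Let $\theta_T$ be the fraction of words that are ambiguous. It does not depend on $j$ or $W$.

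**Lemma 1 (The first output remembers the input).** *For any rule and any hard model with $v=\mathrm{vis}_T(G)\le1/6$,*

$$\mathrm{Ent}(G(x))\ge(1-\delta)W,\qquad\text{where }\ \delta=\theta_T+h(3v)+2rT/W.$$

*Proof.* The row $y=G(x)$ determines the whole predicted rollout. Number the cells $1,\dots,W$ and take $j>2rT$. Call a row a *candidate* if it agrees with $x$ on $[j-2rT,j-1]$ and the predicted rollout matches its true values at all of its visible sites in the box at $j$. The set of candidates is determined by $(y,x_{<j})$, and no two candidates conflict at $j$. Guess $x_j$ to be the $j$th bit of the lexicographically first candidate, or 0 if there is none.

Let $Z_j$ indicate that the word of $x$ on $[j-2rT,j-1]$ is unambiguous and the guess is wrong. If the model makes no visible error in the box, then $x$ is a candidate, so $Z_j=0$. Each site lies in three boxes, which gives $\sum_j\mathbb E Z_j\le3vW$.

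When the word is unambiguous, $(y,x_{<j},Z_j)$ determines $x_j$. Therefore

$$\mathrm{Ent}(x_j\mid y,x_{<j})\le h(\mathbb EZ_j)+\theta_T.$$

Sum over $j$, charge one bit for each $j\le2rT$, and use the concavity of $h$. This gives $\mathrm{Ent}(x\mid y)\le\delta W$. Finally, $\mathrm{Ent}(y)=W-\mathrm{Ent}(x\mid y)$. ∎

**Corollary 2 (Errors in one direction are rare).** *Suppose also that $f$ takes each label equally often and is constant on $H$. Then*

$$\rho\,\mathrm{hold}(G)\le v+\sqrt{\delta\ln 2/2}.$$

*In particular, $D_T\le0.59\,\rho^{-1}\sqrt{\theta_T}$.*

*Proof.* Say $f=0$ on $H$; the other case is symmetric. Let $\beta$ be the expected density of ones in $G(x)$. Every site with true value 1 is visible, so $\beta\ge\frac12-v+\rho\,\mathrm{hold}(G)$. Lemma 1, subadditivity of entropy and Pinsker's inequality give

$$1-\delta\le h(\beta)\le1-\tfrac{2}{\ln2}\big(\beta-\tfrac12\big)^2.$$

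Combining the two bounds proves the claim. ∎

Call a word of length $2r$ *open* if neither of its two right extensions lies in $H$. Let $q$ be the fraction of words that are open.

**Lemma 3 (Ambiguity decays).** *If $f$ is bipermutive, then $\theta_T\le(1-q)^T$.*

*Proof.* By induction on $t$, the value $\xi^t_i$ flips when $x_i$ flips, and also when $x_{i-2rt}$ flips. Put $B_t=(\xi^t_{j-2r},\dots,\xi^t_{j-1})$. The bits of $x$ on $[j-2rt,j-1]$ determine $B_0,\dots,B_{t-1}$. Given these bits, $B_t$ is a triangular bijective function of the $2r$ bits to their left. Hence $B_0,\dots,B_{T-1}$ are independent and uniform.

Two rows that agree on $[j-2rT,j-1]$ and differ at $j$ share these $T$ words. They also differ in column $j$ at every time up to $T$. If some $B_t$ is open, they conflict at the site $\langle t+1,j\rangle$. ∎

### A.2 From couplings to models

A model is not told which step it is on. It can record this itself at negligible cost.

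**Lemma 4 (A short header).** *Let $J$ be an interval of $\ell=\lceil\log_2W\rceil+T+b$ cells. Suppose each row $x$ is assigned fillings $Y_1(x),\dots,Y_T(x)$ of the cells outside $J$, and a note $\nu(x)\in\{0,1\}^b$. Suppose $(\nu(x),Y_t(x))$ determines $Y_{t+1}(x)$ for each $t<T$. Then there is a hard model $G$ such that, for all but a $1/W$ fraction of rows, $G^t(x)=Y_t(x)$ outside $J$ for every $t\le T$.*

*Proof.* Call a row *flagged* if the first $\lceil\log_2W\rceil$ cells of $J$ are all 1. At most a $1/W$ fraction of rows are flagged. Let $R_t(x)$ be the flagged row that holds $t$ and $\nu(x)$ in the rest of $J$, and $Y_t(x)$ outside $J$.

Set $G(x)=R_1(x)$ for unflagged $x$. Set $G(R_t(x))=R_{t+1}(x)$ for $t<T$, which is well defined by hypothesis. Define $G$ arbitrarily elsewhere. ∎

**Theorem 5 (Result 1).** *Let $f$ be bipermutive. Then $D_T\ge C$ for all $T$. If $q>0$, then $D_\infty=C$.*

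*Proof. Lower bound.* Take $b=4rT$ in Lemma 4. Let $I$ be the complement of $J$, of length $L=W-\ell$. Let $I^+$ be $I$ extended by $r$ cells on each side.

Take a coupling that attains $M_L$, and append $2r$ independent fair bits to $y$. After scaling, the joint law is a doubly stochastic matrix. Every such matrix is a convex combination of permutation matrices (Birkhoff, 1946). So there is a bijection

$$(\phi_1,\phi_2):\{0,1\}^{L+2r}\to\{0,1\}^L\times\{0,1\}^{2r}$$

such that $\phi_1(z)$ is always admissible for $z$, and its average distance from $f(z)$ is at least $M_L$.

Put $Y_t(x)=\phi_1(x^{t-1}|_{I^+})$. Let the note list $\phi_2(x^{t-1}|_{I^+})$ and $x^t|_{I^+\setminus I}$ for $1\le t\le T$. From $Y_t$ and the note we recover $x^{t-1}|_{I^+}$, then $x^t|_{I^+}$, and then $Y_{t+1}$. Lemma 4 now gives a model with

$$\mathrm{vis}_T(G)\le\frac{T(\ell+1)}W,\qquad\mathrm{hold}(G)\ge\frac{M_L-1}{\rho W}.$$

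These bounds tend to $0$ and $C$ as $W\to\infty$.

*Upper bound.* Choose models $G_k$ of widths $W_k\ge k^2$ with $\mathrm{vis}_k(G_k)\le1/k$ and $\mathrm{hold}(G_k)\ge D_\infty-1/k$. Lemmas 1 and 3 give $\mathrm{Ent}(G_k(x))/W_k\to1$.

Fix $L$. Restrict $G_k(x)$ to a uniformly placed interval of $L$ cells, and restrict $x$ to the $L+2r$ cells that their windows cover. The input segment is uniform. The output word is inadmissible with probability at most $L/k$.

Shearer's inequality (Chung et al., 1986) states that if a family of coordinate sets covers every coordinate $L$ times, then their entropies sum to at least $L$ times the joint entropy. With concavity of entropy, it shows that the output word has entropy at least $L\,\mathrm{Ent}(G_k(x))/W_k$, which tends to $L$.

Any subsequential limit of these joint laws is therefore an admissible coupling with uniform marginals. Its expected distance is at least $\rho LD_\infty$. So $D_\infty\le M_L/(\rho L)$ for every $L$. ∎

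### A.3 Opposite labels give a coupling with many errors

Throughout this section, $f$ is bipermutive and $H$ contains patterns $p_0,p_1$ with $f(p_c)=c$.

We generate the output block by block. Within a block, we move probability around a cycle of output words, which keeps the output uniform. Each such move reveals something about the input. If too much is revealed, no further move is possible. The main task is to choose cycles that restore the uncertainty.

**States.** A *state* is a word of length $2r$, and there are $N=4^r$ of them. For a state $s$ and a bit $c$, exactly one pattern has prefix $s$ and label $c$. Let $\tau_c(s)$ be its suffix of length $2r$. Each $\tau_c$ is a permutation. If $\iota$ flips the first bit of a state, then

$$\tau_{1-c}\circ\iota=\tau_c.\tag{1}$$

For a word $v$ of length $k$, put $\tau_v=\tau_{v_k}\circ\dots\circ\tau_{v_1}$. A segment corresponds bijectively to the pair $(s,u)$ of its first state and its label word. Its last state is $\tau_u(s)$.

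For any states $s',s$, exactly one word $v$ of length $2r$ has $\tau_v(s')=s$, namely the label word of the concatenation $s's$. Consequently:

$$\text{if the last $2r$ letters of $v$ are uniform and the others are fixed, then $\tau_v^{-1}(s)$ is uniform.}\tag{2}$$

Let $\mathcal G$ be the finite group generated by $\tau_0$ and $\tau_1$. It contains $\iota$, by (1). Every element equals $\tau_v$ for arbitrarily long words $v$. Fix $K$ so that every element equals $\tau_v$ for some $v$ with $4r\le|v|<K$.

**Arcs.** Let $s_c$ be the prefix of $p_c$ of length $2r$. An *arc* $e$ goes from a word $u\in\{0,1\}^K$ to the word $u'$ obtained by flipping one bit $j$. With $v=u_{<j}$ and $c=u_j$, put

$$a(e)=\tau_v^{-1}(s_c),\qquad a'(e)=\tau_v^{-1}(\iota s_c).$$

The segment $(a(e),u)$ has $p_c$ as its $j$th window, so $u'$ is admissible for it. By (1), its last state is

$$\tau_u(a(e))=\tau_{u'}(a'(e)).\tag{3}$$

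Given a real function $\psi$ on states, the *gain* of $e$ is $\psi(a'(e))-\psi(a(e))$. The gain of a directed cycle is the sum over its arcs.

**Lemma 6 (Some cycle has large gain).** *There is $\gamma\in(0,1]$ such that, for every $\psi$, some simple directed cycle of length 2 or 4 has gain at least $\gamma(\max\psi-\min\psi)$.*

*Proof.* The largest gain of such a cycle is continuous and positively homogeneous in $\psi$. It is unchanged by adding a constant to $\psi$. By compactness, it suffices to show that $\psi$ is constant whenever no such cycle has positive gain. Assume that none does.

The gain of an arc depends only on $v$ and $c$; call it $g_c(v)$. Cycles of length 2 give $g_0(v)+g_1(v)\le0$. By (2), both terms average to zero over the words of any fixed length at least $2r$. Hence $g_1(v)=-g_0(v)$ whenever $2r\le|v|<K$.

Now let $4r\le|v|<K$. Let $v'$ differ from $v$ at a single position $i$ among the last $2r$. Consider a square in coordinates $i$ and $|v|+1$ whose vertices begin with $v$ or $v'$. Its two arcs in direction $i$ contribute $g_0(v_{<i})+g_1(v_{<i})=0$. The other two contribute $\pm(g_0(v)-g_0(v'))$, according to the orientation. So $g_0(v)=g_0(v')$.

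Thus $g_0(v)$ does not depend on the last $2r$ letters of $v$, and (2) gives $g_0(v)=0$. By the choice of $K$, the function $\psi$ lies in

$$U=\{\varphi:\ \varphi(\sigma s_0)=\varphi(\sigma\iota s_0)\text{ for all }\sigma\in\mathcal G\}.$$

This set is closed under linear combinations, products, and composition with elements of $\mathcal G$. We show that it contains only constants.

Otherwise, choose a nonconstant $\varphi\in U$ that depends only on an interval of coordinates, with this interval as short as possible. The map $\tau_0^{-1}$ shifts a state one place to the right and inserts a new first bit. By composing with it repeatedly, we may assume that the interval starts at the first coordinate.

By minimality, $\varphi-\varphi\circ\iota$ is not identically zero. Its square lies in $U$ and does not depend on the first coordinate. By minimality again, that square is a nonzero constant. Hence $\varphi(s_0)\ne\varphi(\iota s_0)$, contradicting $\varphi\in U$. ∎

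**Theorem 7 (Errors can cancel exactly).** *If $f$ is bipermutive and $H$ contains patterns of both labels, then $C>0$.*

*Proof.* Read a uniform input in blocks of $K$ windows. Let $s$ be the first state of the current block and $u$ its label word. Let $\pi$ be the conditional law of $s$ given all earlier outputs. The word $u$ is uniform and independent of $s$ and those outputs. Initially $\pi$ is uniform.

*One block.* Put $\mu=\min\pi$ and $\kappa=\gamma/32$. Apply Lemma 6 to $\psi=\pi^{-2}$ to obtain a cycle $\Gamma$. If an arc $e$ of $\Gamma$ leaves $u$ and $s=a(e)$, output the head of $e$ with probability $\kappa\mu/\pi(s)$. In all other cases, output $u$. The output $y$ is admissible.

Every arc of $\Gamma$ carries the same probability $2^{-K}\kappa\mu$. Inflow therefore equals outflow at each word, so $y$ is uniform given the earlier outputs.

Let $\pi'$ be the conditional law of the last state once $y$ is also given. If $y\notin\Gamma$, then $\pi'\circ\tau_y=\pi$. If $y$ has incoming arc $e^-$ and outgoing arc $e^+$ in $\Gamma$, then (3) gives

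$$\pi'\circ\tau_y=\pi+\kappa\mu\,\big(\mathbf 1_{a'(e^-)}-\mathbf 1_{a(e^+)}\big).$$

In particular, $\pi'$ is strictly positive, and the construction can continue. The entire output sequence is exactly uniform.

*The error rate stays positive.* Put $V(\pi)=\sum_s1/\pi(s)$. For $z>0$ and $|d|\le z/2$,

$$\frac1{z+d}\le\frac1z-\frac d{z^2}+\frac{2d^2}{z^3}.$$

Apply this at the two changed states, for each of the at most four vertices of $\Gamma$. The linear terms sum to $-\kappa\mu$ times the gain of $\Gamma$. Since $\max\pi\ge1/N$, that gain is at least $\gamma(\mu^{-2}-N^2)$. Hence

$$
\begin{aligned}
\mathbb E[V(\pi')\mid\pi]-V(\pi)&\le2^{-K}\Big(-\kappa\mu\gamma(\mu^{-2}-N^2)+\frac{16\kappa^2}{\mu}\Big)\\
&=2^{-K}\kappa\gamma\Big(\mu N^2-\frac1{2\mu}\Big)\\
&\le-\lambda\,\big(V(\pi)-2N^2\big),
\end{aligned}
$$

where $\lambda=2^{-K}\kappa\gamma/(2N)\in(0,1)$. The last step uses $\mu\le1/N$ and $V(\pi)\le N/\mu$.

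Initially $V=N^2$, so by induction $\mathbb EV\le2N^2$ at every block. Since $\mu\ge1/V$, Jensen's inequality gives $\mathbb E\mu\ge1/(2N^2)$. The cycle has at least two arcs, so each block contains an error with probability at least $2^{-K}\kappa/N^2$. Therefore

$$C\ge\frac{2^{-K}\kappa}{\rho KN^2}>0.\qquad∎$$

*Proof of Result 2.* If $H$ is a proper subset of one label class, its patterns have distinct prefixes, so $1-q=2\rho<1$. Corollary 2 and Lemma 3 give the stated bound. If $H$ is a whole label class, a constant model has visible error 0 and holdout error 1. If $H$ meets both classes, Theorems 5 and 7 give $D_\infty\ge C>0$. ∎

**Remark 8 (An explicit coupling).** Take Rule 150 with $H=\{000,111\}$. Start from whichever of $\{00,11\}$ and $\{01,10\}$ contains the first state. Read one window at a time, and flip a hidden label exactly when the current set is $\{00,11\}$. Given the starting set and the outputs, the current state remains uniform on a two-element set.

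Indeed, from $\{00,11\}$ the equally likely windows $000,001,110,111$ produce outputs $1,1,0,0$. The output is fair, and the next set is $\{00,01\}$ or $\{10,11\}$. At all other steps the output $c$ is the true label, and the set is mapped by $\tau_c$. The XOR of its two states then follows the cycle $01\to11\to10\to01$.

Each step from XOR $01$ lands on $\{00,11\}$ with probability $1/2$. The mean return time to this set is therefore $2+3=5$, and each visit yields an error with probability $1/2$. The error rate is $1/10$ and $\rho=1/4$, so $C\ge2/5$.

### A.4 Single entries of Rules 150 and 30

Reflecting both the rule and $H$ does not change $D_T$. We replace Rule 30 by its mirror image, for which

$$\xi^{t+1}_i=\xi^t_i\oplus(\xi^t_{i-1}\lor\xi^t_{i-2}).\tag{4}$$

The exceptional patterns $000$ and $100$ become $000$ and $001$. In this section $p_1,p_2,p_3$ are the bits of the hidden pattern $p$.

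**Proposition 9 (Upper bounds).** *For Rule 150 with $p_1\neq p_2$, we have $\theta_2=0$. For rule (4), we always have $\theta_T\le4^{-T}$, and $\theta_4=0$ if $p_1p_2\ne00$.*

*Proof.* Take two rows that agree on $[j-2T,j-1]$, differ at $j$, and do not conflict at $j$. They differ in column $j$ at all times up to $T$. They agree in columns $j-2$ and $j-1$ at all times up to $T-1$.

*Rule 150.* The difference between the rows in column $j+1$ alternates with time. So for some $t\in\{0,1\}$ they differ at both $\langle t+1,j\rangle$ and $\langle t+1,j+1\rangle$. If $\xi^t_{j-1}\ne p_2$, the first site is visible for both rows. Otherwise $\xi^t_{j-1}\ne p_1$, and the second site is visible for both. Either case is a conflict.

*Rule (4).* Avoiding conflict in column $j$ requires $(\xi^t_{j-2},\xi^t_{j-1})=(p_1,p_2)$ for $0\le t<T$. If a column is constant at times $0,\dots,s$, then the two columns to its left vanish at times $0,\dots,s-1$. Apply this repeatedly, starting from column $j-2$. The common word must be $0^{2T-2}p_1p_2$, so $\theta_T\le4^{-T}$.

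Now let $T=4$. Column $j-1$ is constant, so $p_1=0$. It remains to exclude $p_1p_2=01$. In that case all sites of the box in column $j+1$ are visible, since their windows start with 1. By (4), this column alternates with time, and the two rows must agree on it. Choose $t\in\{0,1\}$ with $\xi^t_{j+1}=\xi^{t+2}_{j+1}=0$.

Let $d^s$ be the difference between the rows in column $j+2$ at time $s$. If $\xi^s_{j+1}=1$, then $d^{s+1}=d^s$. If $\xi^s_{j+1}=0$, then $d^{s+1}=d^s\oplus1$ and the site $\langle s+1,j+2\rangle$ is visible for both rows. Absence of conflict gives $d^{t+1}=0$. Then $d^{t+2}=0$ and $d^{t+3}=1$, which is a conflict at time $t+3\le4$. ∎

**Proposition 10 (Errors inside a run of zeros).** *For any radius-1 rule with $f(000)=0$ and $H=\{000\}$, we have $D_T\ge16^{1-T}$.*

*Proof.* Let $G(z)_i=1$ if $z$ vanishes at all cells within distance $2T-1$ of $i$. Elsewhere let $G$ apply $f$. Its holdout error is $2^{-(4T-1)}/2^{-3}=16^{1-T}$.

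Put $R_t=2(T-t)+1$. We claim that an error at $(t,i)$ with $t\le T$ implies that $x^{t-1}$ vanishes within distance $R_t$ of $i$. Since $R_t\ge1$, this gives $\mathrm{vis}_T(G)=0$.

The claim holds for $t=1$. If it holds at $t<T$, then all errors at step $t$ have true value 0, so $G^t(x)\ge x^t$ cellwise. An error at $(t+1,i)$ has two possible causes.

- The special case of $G$ applies at $i$. Then $G^t(x)$, and hence $x^t$, vanishes within distance $2T-1$ of $i$.
- There is an error at $(t,i')$ with $|i-i'|\le1$. Then $x^t$ vanishes within distance $R_t-1$ of $i'$, and hence within distance $R_{t+1}$ of $i$.

In both cases the claim holds at $t+1$. ∎

**Proposition 11 (Errors at the end of a run of zeros).** *For rule (4) with $H=\{001\}$, we have $D_T>0$ for every $T$.*

*Proof.* Let $\Phi$ apply (4) to sequences $a_1a_2\cdots$ with finitely many ones, taking $a_0=a_{-1}=0$. It preserves the position of the first 1, and that position is always masked. We construct a code that sometimes erases this 1 without losing information needed later.

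*Pairs.* For $k\ge0$ and such a sequence $w$, define

$$[k;w]=\{0^k1\bar w_1w,\ \ 0^k01w\},\qquad\text{with code }\ 0^k0\bar w_1w,$$

where a bar denotes complement. The code is obtained from either member by erasing at most its first 1. Let $\alpha(w)$ be the least $i$ with $w_i=w_{i+1}$. Call the pair *good* if $\alpha(w)$ is odd. We need four facts.

1. *$\Phi$ maps good pairs to good pairs with the same $k$.* Substitution in (4) gives $\Phi[k;w]=[k;w']$, where $1w'=\Phi(1w)$. The first $\alpha(w)+1$ letters of $w$ are all complemented, so $\alpha(w')=\alpha(w)$.

2. *Good pairs are disjoint, and they cover all nonzero sequences that begin with 0.* The sequence $0^i1v$ can be the second member only of $[i-1;v]$. It can be the first member only of $[i;v_2v_3\cdots]$. The latter occurs exactly when $v_1\ne v_2$, and then $\alpha(v)=\alpha(v_2v_3\cdots)+1$. So the parity of $\alpha(v)$ selects at most one good pair, and exactly one if $i\ge1$.

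3. *Distinct good pairs have distinct codes.* The code is $0^{k+1}1w$ if $w_1=0$, and $0^{k+2}w$ if $w_1=1$. Within either case, it determines the pair. A coincidence between the cases would involve tails $w$ and $1w$ with $w_1=0$. Their values of $\alpha$ have opposite parity.

4. *Call the good pair containing a good pair's code its successor. Taking successors repeatedly visits only finitely many pairs.* If $w_1=0$, the pair is its own successor. Otherwise the successor's tail is $w_2w_3\cdots$ or $w_3w_4\cdots$, which has fewer ones.

*A finite code.* Let $P_1$ consist of the pair $[0;00\cdots]$, which is its own successor. Let $P_{t+1}$ be the closure of $\Phi(P_t)$ under successors. These families are finite. Choose $m$ so that every sequence in a pair of $P_1,\dots,P_T$ vanishes beyond position $m-2$, and truncate to length $m$. The map $\Phi$ is triangular, so it permutes $\{0,1\}^m$.

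Let $\chi_t$ send both members of each pair in $P_t$ to its code, and fix all other words of length $m$. By facts 2 and 3 and closure under successors, the fibres of $\chi_t$ are the pairs of $P_t$ and singletons. So $\chi_t(a)$ determines $\chi_{t+1}(\Phi a)$ for $t<T$. By fact 1, it also determines the last two letters of $\Phi^s(a)$ for every $s\ge0$. This extends to negative $s$ because $\Phi$ has finite order on $\{0,1\}^m$.

*The model.* Apply Lemma 4 with $b=2(T+1)$. Divide all but $O(\log W)$ columns into consecutive slots of length $2T+m$, whose sites up to time $T$ avoid $J$. Call a slot *active* if $x$ vanishes on its first $2T$ columns.

In an active slot, the two columns before the last $m$ vanish at times $0,\dots,T-1$. The word in the last $m$ columns therefore evolves by $\Phi$ for $T$ steps, and its first 1 is masked. Let $Y_t$ report the true values in all slots, except that it applies $\chi_t$ to these words. Let it report 0 outside the slots. It has $O(\log W)$ visible errors.

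The note records the history, at times $0,\dots,T$, of the two columns before the first slot. We recover $Y_{t+1}$ from $Y_t$ one slot at a time, from left to right. Suppose the history of the two columns before a slot is known. By (4), the values at time $t$ on any initial part of the slot determine its values at time 0, and hence its history. The first $2T$ columns are reported truthfully, so they reveal whether the slot is active.

If it is inactive, we recover its whole history. If it is active, the properties of $\chi_t$ give $Y_{t+1}$ on the slot and the history of its last two columns. In both cases we can pass to the next slot. So Lemma 4 applies.

A slot contains a masked error at step one when it is active and its word at that time is $110\cdots0$. This has probability $2^{-2T-m}$, which does not depend on $W$. Hence $D_T>0$. ∎

*Proof of Result 3.* Parts 1 and 2 follow from Proposition 9, Corollary 2 and reflection. For part 3, Lemma 3 and Proposition 9 give $\theta_T\le4^{-T}$, so $D_T\le8\cdot0.59\cdot2^{-T}$. Propositions 10 and 11 give positivity. The pattern $111$ of Rule 150 reduces to $000$, because that rule commutes with complementing every bit. ∎

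### A.5 A two-layer transformer that is wrong at every masked site

*Proof of Result 4.* Choose $0<\eta\le1/30$ with $-\ln(1-2\eta)\le\varepsilon$. Assign each pattern $p$ a target probability $v_p$ as follows.

| | $f(p)=0$ | $f(p)=1$ |
|---|---|---|
| $p\notin H$ | $\eta$ | $1-\eta$ |
| $p\in H$ | $2/3$ | $1/3$ |

Put $Z_0=[0,0.1]\cup[0.6,0.7]$ and $Z_1=[0.3,0.4]\cup[0.9,1]$. Every number within $\eta$ of $v_p$ lies in $Z_{f(p)}$. Let $d$ be the piecewise linear function that equals $c$ on $Z_c$ and interpolates across the three gaps. It is a linear combination of six ReLUs.

*An ideal network.* First omit LayerNorm and allow exact attention. Block one has zero attention output, and its feedforward layer computes $b_i=d(z_i)$ from the input $z_i$. In block two, $2r\le4$ heads copy the neighbouring values of $b$. Its feedforward layer has one unit for each of the at most 32 patterns $p=(p_{-r},\dots,p_r)$:

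$$u_p=\mathrm{ReLU}\Big(1-\sum_{k=-r}^r\big(p_k+(1-2p_k)\,b_{i+k}\big)\Big).$$

For binary $b$, this unit is the indicator that the window equals $p$. The output logit is $\sum_pu_p\ln\frac{v_p}{1-v_p}$. So if $z_i\in Z_{x_i}$ for all $i$, the output at each cell is $v_p$, where $p$ is the window of $x$ at that cell.

*Softmax attention.* Use the circular position code of Gray (2026). The head for offset $k$ has scores $\beta\cos(2\pi(j-i-k)/W)$. As $\beta\to\infty$, the network converges to the ideal one uniformly on $[0,1]^W$.

*LayerNorm.* There are at most nine features: the input, two position coordinates, five values of $b$, and the logit. Following Gray, store each feature together with its negative, so that every token has mean zero. Add two constant coordinates $(A,-A)$ that no weight reads. This uses at most 20 of the 64 coordinates.

Give each LayerNorm gain $A/\sqrt{32}$ and zero bias. On a token with feature vector $w$ and extra coordinates $(A',-A')$, it multiplies by

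$$A\big/\sqrt{A'^2+\|w\|^2+32\,\varepsilon_{\rm LN}}.$$

By induction over the four LayerNorms, $w$ stays bounded and $A'/A\to1$ as $A\to\infty$. Each factor therefore tends to 1 uniformly. Choosing first $\beta$ and then $A$ large makes the real network uniformly $\eta$-close to the ideal one.

*The rollout.* The initial row satisfies $x_i\in Z_{x_i}$. By induction on $t$, the output at each site $(t,i)$ is within $\eta$ of $v_p$ for its true window $p$, and so lies in $Z_{x^t_i}$. At a visible site it is within $2\eta$ of the true label, so the cross-entropy is at most $\varepsilon$. At a masked site it lies on the wrong side of $1/2$. ∎
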